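# The Exact Value Guarantee for Universally Quickest Transshipments with $q$ Sinks

Claude

*Autonomous unpublished manuscript*

## Abstract

For any one deadline, it is easy to move as much supply as possible to the sinks of a network with zero transit times. How well can a single dynamic flow serve all deadlines at once? With one sink nothing is lost, but Fleischer [4] gives a two-sink network in which something must be. Groß, Kappmeier, Schmidt, and Schmidt [9] show that one flow can always deliver half of the optimum by every deadline, and that no larger constant holds for all networks. I determine the exact guarantee for every number of sinks. With zero transit times and at most $q$ sinks, or at most $q$ sources, it is $q/(2q-1)$.

I also determine what is gained by letting each sink accept $\gamma$ times its demand. For at most $q\ge 2$ sinks, the exact guarantee is $\gamma/(\gamma+1-1/q)$ when $\gamma$ is a multiple of $1/q$, and it is linear in between. Thus no fixed amount of overflow restores optimality, even with two sinks. The results in terms of the number of sinks also hold for fractional flows in discrete time with arbitrary transit times.

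## 1 Introduction

Dynamic network flows, introduced by Ford and Fulkerson [5], describe the movement of goods through a network over time. The basic problems come with a deadline. In an evacuation, however, the deadline is seldom known, and one wants a plan that is good whenever it is cut short. Gale [6] shows that with one source and one sink there is a flow that is optimal for all deadlines simultaneously. In a network with supplies and demands, such a flow is called a *universally quickest*, or *earliest arrival*, transshipment.

Most of this paper concerns networks with zero transit times. If such a network has one sink, a universally quickest transshipment exists. Hajek and Ogier [10] find it with $O(n)$ maximum flows, and Fleischer [4] finds it within the time of one parametric maximum flow computation. Fleischer also shows that existence fails with two sources and two sinks. A flow that starts as fast as possible may fill a sink that another source will need later.

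This leaves the question of how much of the single-sink theorem survives. Let $p(\theta)$ be the largest amount that can be delivered by time $\theta$. Call a flow *$\rho$-universal* if it delivers at least $\rho\,p(\theta)$ by time $\theta$, for every $\theta$. Such a flow need not deliver all the supply in the end. Groß, Kappmeier, Schmidt, and Schmidt [9] study this notion under the name *value approximation*. They prove that a $1/2$-universal flow always exists, and that $1/2$ is the best constant for arbitrary networks. To my knowledge, no better general guarantee was known even for two sinks.

I show that the exact guarantee for $q$ sinks is
$$\frac{q}{2q-1}.$$
The sequence $1,\ 2/3,\ 3/5,\ 4/7,\dots$ starts at the single-sink theorem and converges to the bound of [9]. With zero transit times, $q$ can be replaced by the number of sources if that is smaller. These guarantees cannot be obtained by always delivering as fast as possible, since that rule can come arbitrarily close to $1/2$ with only two sinks.

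The difficulty comes from the limited room at the sinks. Sinks of unlimited size could be merged into one. It is therefore natural to let each sink accept $\gamma$ times its demand, while still measuring the flow against the original $p$. For $q\ge2$, let $\rho_q$ be the function with
$$\rho_q(h/q)=\frac{h}{h+q-1},\qquad h=0,1,2,\dots,\tag{1}$$
that is linear between these points. The main result is that $\rho_q(\gamma)$ is the exact guarantee for at most $q$ sinks, for every $\gamma>0$. Theorem 4.5 shows that it can always be achieved. Theorem 5.1 gives networks showing that it cannot be improved, even if the flow is allowed any constant factor of extra time.

With zero transit times, a flow meeting the guarantee can be computed in time polynomial in the input size and $2^q$. A flow within a factor $1+\varepsilon$ of the guarantee can be computed in time polynomial in the input size and $1/\varepsilon$. In continuous time, both can be given integral flow rates.

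The main new step is the proof of the guarantee. Linear programming duality supplies a family of cuts for every deadline. Choosing among these cuts turns out to be a scheduling problem with at most $q-1$ jobs, and the constant comes from an exact worst-case bound for that problem.

Several ingredients have precedents. Crouch and Stubbs [2] compare a maximum weight matching with maximum matchings in threshold subgraphs, losing a factor of two, and Section 4.1 sets up the analogous comparison for flows. The scheduling argument uses Sidney's decomposition of a chain of jobs [13], and a sum of squares identity like the one behind the bound of Eastman, Even, and Isaacs [3]. The examples are growing sequences of bipartite graphs in which the best matching keeps changing. That idea is not new: Gamlath et al. [8] use it for online matching, and examples for the limiting constant $1/2$ are already in [9].

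Other work concerns exact solutions. Baumann and Skutella [1] compute earliest arrival transshipments for one sink and general transit times. For several sinks, Schmidt and Skutella [12] characterize the networks with zero transit times in which one always exists, and Schlöter [11] studies existence and computation with general transit times.

## 2 Notation

A network has vertex set $V$ of size $n$, arc set $E$ of size $m$, integer capacities $u_e\le U$, and integer supplies $\sigma_v$ that sum to zero. The *sources* $S^+$ have positive supply, and the *sinks* $S^-$ have negative supply. The *demand* of a sink $v$ is $d_v=-\sigma_v$. The total supply of the sources is $\Sigma$. For $X\subseteq V$, write $\sigma^+(X)$ for the supply of the sources in $X$, $d(X)$ for the demand of the sinks in $X$, and $u(X)$ for the capacity of the arcs leaving $X$. Until Section 7, time is continuous and transit times are zero.

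A dynamic flow $f$ gives each arc a measurable rate $0\le f_e(\theta)\le u_e$. Let $x_v(\theta)$ be the net amount that has entered $v$ by time $\theta$. Then $f$ is a *$\gamma$-flow* if at all times
$$x_v\ge-\sigma_v\ \ (v\in S^+),\qquad 0\le x_v\le\gamma d_v\ \ (v\in S^-),\qquad x_v\ge0\ \ \text{(all other } v).$$
Ordinary feasible flows are the $1$-flows. The amount delivered by time $\theta$ is $|f|_\theta=\sum_{v\in S^-}x_v(\theta)$. The benchmark $p(\theta)$ is always the maximum of $|f|_\theta$ over $1$-flows.

This definition permits storage, but the flows constructed here do not use it. A *static flow* obeys the capacities, has nonnegative net outflow at sources and nonnegative net inflow at sinks, and is conserved elsewhere. A dynamic flow is *stepwise* if it runs finitely many static flows one after another and then stops.

Integrals without limits are over $[0,\infty)$.

## 3 From dynamic flows to staged flows

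A single deadline is handled by one maximum flow, as in [4].

**Lemma 3.1** *For every $\theta\ge0$,*
$$p(\theta)=\min_{X\subseteq V}\ \{\sigma^+(V\setminus X)+\theta\,u(X)+d(X)\}.\tag{2}$$
*This amount can be delivered by running one static flow until time $\theta$.*

Proof: The sinks in $X$ hold at most $d(X)$. The sinks outside $X$ hold at most the supply that starts outside $X$, plus the amount that has left $X$. So $p(\theta)$ is at most the minimum. Conversely, multiply all capacities by $\theta$, and attach a super-source and a super-sink by arcs whose capacities are the supplies and demands. The right side of (2) is the minimum cut value in this network. For $\theta>0$, a maximum flow divided by $\theta$ is the required static flow. ∎

Thus $p$ is concave, nondecreasing, and piecewise linear. It has finitely many breakpoints and is constant after the last one.

To treat many deadlines together, I use a static model. A *staged network* is a finite directed graph with finite capacities $u$ and a root $s$, together with additional nodes $t_j$, called sinks, that have demands $d_j$. The sinks are entered by uncapacitated *delivery arcs* $(v,t_j)$ with $v\ne s$, and have no other arcs. Each delivery arc has a *stage* in $\{1,\dots,N\}$.

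A *staged $\gamma$-flow* is a flow from $s$ to the sinks that obeys the capacities and sends at most $\gamma d_j$ into each $t_j$. Let $\mathrm{val}_\tau(f)$ be the total flow on delivery arcs of stage at most $\tau$. Let $P_\tau$ be the maximum of $\mathrm{val}_\tau$ over staged $1$-flows.

Given times $0=\theta_0<\theta_1<\dots<\theta_N$, the *multi-level network* is the following staged network. It extends the two-level network of [4]. Level $\tau$ is a copy of the original network with capacities multiplied by $\theta_\tau-\theta_{\tau-1}$. Each source $v$ has a master node, with an arc from $s$ and an arc to every copy of $v$, all of capacity $\sigma_v$. The copy of the $j$th sink in level $\tau$ has a delivery arc of stage $\tau$ to $t_j$.

**Lemma 3.2** *In the multi-level network, $P_\tau\ge p(\theta_\tau)$. Every staged $\gamma$-flow $f$ yields a stepwise $\gamma$-flow that delivers $\mathrm{val}_\tau(f)$ by time $\theta_\tau$, and whose delivered amount is linear between consecutive times.*

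Proof: For the first claim, take the static flow of Lemma 3.1 for deadline $\theta_\tau$, and put $\theta_i-\theta_{i-1}$ times this flow in each level $i\le\tau$. For the second, divide the flow in level $\tau$ by $\theta_\tau-\theta_{\tau-1}$ and run it during $[\theta_{\tau-1},\theta_\tau)$. ∎

## 4 Nearly universally quickest flows

Fix a staged network with at most $q$ sinks, where $q\ge2$. The staged $\gamma$-flows form a nonempty polytope. By the minimax theorem, one of them satisfies $\mathrm{val}_\tau\ge\rho P_\tau$ for all $\tau$ provided that, for all weights $w_1,\dots,w_N\ge0$,
$$Z:=\max_f\sum_\tau w_\tau\,\mathrm{val}_\tau(f)\ \ge\ \rho\sum_\tau w_\tau P_\tau.\tag{3}$$
The maximum is over staged $\gamma$-flows. In this section, I prove (3) for $\gamma=h/q$ and $\rho=h/(h+q-1)$, and then interpolate.

### 4.1 Cuts from the dual

Fix the weights and put $R_\tau=w_\tau+\dots+w_N$. A unit delivered at stage $\tau$ contributes $R_\tau$ to the objective in (3). For $y\ge0$, let $\nu(y)=P_\tau$, where $\tau$ is the last stage with $R_\tau>y$. If there is no such stage, let $\nu(y)=0$. Stage $\tau$ is selected on an interval of length $w_\tau$, so
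$$\int\nu=\sum_\tau w_\tau P_\tau .$$

**Lemma 4.1** *There are a nonincreasing function $A:[0,\infty)\to[0,\infty)$ and a price $\beta_j\ge0$ for each sink such that*
$$\int A+\gamma\sum_j d_j\beta_j\le Z,\tag{4}$$
*and, with $B(\delta)=\sum_{j:\beta_j>\delta}d_j$,*
$$\nu(y)\le A(y-\delta)+B(\delta)\qquad\text{whenever }0\le\delta\le y.\tag{5}$$

Proof: Take an optimal dual solution of the linear program that defines $Z$. It consists of potentials $\pi_v$ with $\pi_s=0$ and prices $\beta_j\ge0$. They satisfy $\pi_v+\beta_j\ge R_\tau$ on each delivery arc $(v,t_j)$ of stage $\tau$, and
$$Z=\sum_{(v,v')}u_{vv'}\max\{0,\pi_{v'}-\pi_v\}+\gamma\sum_jd_j\beta_j .$$
The first sum is over the capacitated arcs.

For $x\ge0$, the set $\{v:\pi_v\le x\}$ contains $s$. Let $C(x)$ be the total capacity of the capacitated arcs leaving it. Arc $(v,v')$ is counted only if $\pi_v\le x<\pi_{v'}$, so $\int C$ is at most the first sum. Hence $A(x)=\min_{0\le x'\le x}C(x')$ is nonincreasing and satisfies (4).

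Now let $\tau$ be the stage that defines $\nu(y)$, and let $0\le x\le y-\delta$. Every delivery arc $(v,t_j)$ of stage at most $\tau$ has $\pi_v+\beta_j\ge R_\tau>x+\delta$. Thus $\pi_v>x$ or $\beta_j>\delta$. Decompose a staged $1$-flow into paths and cycles. Each path that contributes to $\mathrm{val}_\tau$ either uses an arc counted in $C(x)$ or ends at a sink counted in $B(\delta)$. Therefore $P_\tau\le C(x)+B(\delta)$. Minimizing over $x$ gives (5). ∎

Taking $\delta=y/2$ in (5) and integrating gives $\int\nu\le2\int A+2\sum_jd_j\beta_j$. For $\gamma=1$, this is the known guarantee of $1/2$.

To do better, I let $\delta$ take only the values $\beta_j$, of which there are at most $q$. As $y$ increases, $\delta$ jumps from one price to the next. A jump of length $g$ moves the argument of $A$ back by $g$, so an interval of length $g$ is integrated twice. Postponing the jump makes this interval cheaper, since $A$ is nonincreasing. But it also keeps $B$ high for longer. The problem is to time the jumps.

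### 4.2 Scheduling the jumps

Consider $\ell\le q-1$ jobs with lengths $g_i>0$ and weights $c_i\ge0$. A *schedule* is a sequence of start times $0\le z_1\le\dots\le z_\ell$. The jobs may overlap. Given a nonincreasing integrable function $A\ge0$, define
$$\mathrm{cost}(z)=\sum_{i=1}^{\ell}\left(\int_{z_i}^{z_i+g_i}A+c_iz_i\right),\qquad \Phi(g,c)=\sum_{i\le j}g_ic_j .$$
For each integer $h\ge1$, the goal is a schedule with
$$\mathrm{cost}(z)\le\frac{q-1}{h}\int A+\frac{h-1}{q}\,\Phi(g,c).\tag{6}$$
Both lemmas below use the fact that $g\mapsto\int_z^{z+g}A$ is concave.

**Lemma 4.2** *If $c_1/g_1\ge\dots\ge c_\ell/g_\ell$, then some schedule satisfies (6).*

Proof: Write a list with $h$ copies of job 1, then $h$ copies of job 2, and so on. It has at most $h(q-1)$ entries. Fill $h$ rows of $q-1$ places with these entries in order, leaving any final places empty. Let $G_k$ be the total length of the entries in row $k$. Start every entry of row $k$ at time
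$$x_k=\frac{G_1+\dots+G_{k-1}}{q-1}.$$
Start times do not decrease along the list. So the first copies of the jobs form a schedule, as do the second copies, and so on. I show that the average cost of these $h$ schedules satisfies (6).

First consider the integrals. Treat an empty place as an entry of length zero. By concavity, the entries of row $k$ contribute at most
$$(q-1)\int_{x_k}^{x_k+G_k/(q-1)}A=(q-1)\int_{x_k}^{x_{k+1}}A .$$
All rows together therefore contribute at most $(q-1)\int A$.

It remains to show that the sum of weight times start time, over all entries, is at most
$$\frac{h(h-1)}{q}\,\Phi(g,c).\tag{7}$$
The start times do not depend on $c$, so both quantities are linear in $c$. Since the ratios $c_i/g_i$ are nonincreasing, $c$ is a nonnegative combination of vectors of the form $(g_1,\dots,g_J,0,\dots,0)$. It suffices to treat one such vector.

Put $L=g_1+\dots+g_J$, and let $G'_k$ be the part of $G_k$ that comes from jobs $1,\dots,J$. Then $\sum_kG'_k=hL$. The copies of these jobs form an initial part of the list, so if $G'_k>0$, then $G'_{k'}=G_{k'}$ for all $k'<k$. The sum in question is thus
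$$\sum_kG'_kx_k=\frac1{q-1}\sum_{k'<k}G'_{k'}G'_k=\frac{h^2L^2-\sum_k(G'_k)^2}{2(q-1)}\le\frac{h(h-1)L^2}{2(q-1)},$$
by the Cauchy–Schwarz inequality over the $h$ rows. The same inequality over the $J\le q-1$ jobs gives
$$\Phi(g,c)=\frac12\Big(L^2+\sum_{i\le J}g_i^2\Big)\ge\frac{qL^2}{2(q-1)} .$$
These two estimates prove the bound (7). Dividing the total cost by $h$ gives (6). ∎

In the application the order of the jobs is fixed by the prices, so they cannot be sorted by ratio. Instead, they can be averaged in blocks.

**Lemma 4.3** *For arbitrary lengths $g_i>0$ and weights $c_i\ge0$, some schedule satisfies (6).*

Proof: For a set $I$ of jobs, write $g(I)$ and $c(I)$ for its total length and weight. Let the first block be a nonempty initial segment $I$ of the jobs that maximizes $\omega_I=c(I)/g(I)$. Remove it and repeat. The ratios of successive blocks are nonincreasing, since otherwise the union of two consecutive blocks would have a larger ratio than the first of them. Every initial segment of a block $I$ has ratio at most $\omega_I$. Hence every final segment of $I$ has ratio at least $\omega_I$.

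Give each job in block $I$ the new length $\bar g_i=g(I)/|I|$ and the new weight $\bar c_i=c(I)/|I|$. I claim that $\Phi(\bar g,\bar c)\le\Phi(g,c)$. Two blocks $I$ before $I'$ contribute $g(I)c(I')$ to both sides. Within a block, the property of final segments gives
$$\sum_{i\in I}g_i\sum_{j\in I,\,j\ge i}c_j\ \ge\ \omega_I\sum_{i\in I}g_i\sum_{j\in I,\,j\ge i}g_j\ =\ \frac{\omega_I}2\Big(g(I)^2+\sum_{i\in I}g_i^2\Big)\ \ge\ \frac{\omega_I\,g(I)^2}2\Big(1+\frac1{|I|}\Big).$$
The last expression is the contribution of $I$ to $\Phi(\bar g,\bar c)$. This proves the claim.

Lemma 4.2 applies to the new jobs. By the claim, it gives a schedule whose cost for the new jobs is at most the right side of (6). The new jobs in a block are identical. Move them all to the cheapest of the start times used in that block. The start times remain nondecreasing, and the cost does not increase.

Finally, restore the original lengths and weights. All jobs in a block $I$ start at the same time $z$, so the term $c(I)z$ is unchanged. By concavity,
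$$\sum_{i\in I}\int_z^{z+g_i}A\le|I|\int_z^{z+g(I)/|I|}A .$$
Again the cost does not increase. ∎

### 4.3 The guarantee

**Theorem 4.4** *For every $\gamma>0$, a staged network with at most $q$ sinks, $q\ge2$, has a staged $\gamma$-flow $f$ with $\mathrm{val}_\tau(f)\ge\rho_q(\gamma)P_\tau$ for all $\tau$.*

Proof: First let $\gamma=h/q$ for an integer $h\ge1$. Fix weights, and take $A$ and the prices from Lemma 4.1. Let $b_0<b_1<\dots<b_\ell$ be the distinct prices, so that $\ell\le q-1$. For $1\le i\le\ell$, put $g_i=b_i-b_{i-1}$, and let $c_i$ be the total demand of the sinks with price $b_i$. If $D$ is the total demand of all sinks, then
$$\Phi:=\Phi(g,c)=\sum_{i=1}^{\ell}c_i(b_i-b_0),\qquad b_0D+\Phi=\sum_jd_j\beta_j.\tag{8}$$
Take a schedule $z$ satisfying (6). It is empty if $\ell=0$. Set $z_0=0$, $Y_i=b_i+z_i$ for $0\le i\le\ell$, and $Y_{\ell+1}=\infty$. The $Y_i$ are increasing.

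For $y<Y_0$, use the bound $\nu(y)\le D$. This contributes at most $b_0D$ to $\int\nu$. For $Y_i\le y<Y_{i+1}$, use (5) with $\delta=b_i$:
$$\nu(y)\le A(y-b_i)+c_{i+1}+\dots+c_\ell .$$
The argument of $A$ ranges over $[z_i,z_{i+1}+g_{i+1})$ if $i<\ell$, and over $[z_\ell,\infty)$ if $i=\ell$. Together, these ranges cover $[0,\infty)$ once and each interval $[z_i,z_i+g_i)$, $i\ge1$, once more. The term $c_i$ is present for $Y_0\le y<Y_i$, an interval of length $b_i-b_0+z_i$. Therefore
$$\int\nu\ \le\ b_0D+\int A+\Phi+\mathrm{cost}(z)\ \le\ b_0D+\frac{h+q-1}{h}\int A+\frac{h+q-1}{q}\,\Phi .$$
Since $(h+q-1)/q\ge1$, equations (8) and (4) now give
$$\int\nu\ \le\ \frac{h+q-1}{h}\left(\int A+\frac hq\sum_jd_j\beta_j\right)\ \le\ \frac{h+q-1}{h}\,Z .$$
This is (3) with $\rho=h/(h+q-1)$, so the required flow exists.

Any other $\gamma$ is a convex combination of $h/q$ and $(h+1)/q$ for some $h\ge0$. Take the same combination of the two corresponding flows, using the zero flow for $h=0$. ∎

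**Theorem 4.5** *Let $q\ge2$ and $\gamma>0$. Every network with zero transit times and at most $q$ sinks has a stepwise $\gamma$-flow that is $\rho_q(\gamma)$-universal.*

Proof: If $p$ is identically zero, there is nothing to prove. Otherwise, apply Theorem 4.4 to the multi-level network whose times are the breakpoints of $p$. Lemma 3.2 gives a stepwise flow with $|f|_\theta\ge\rho_q(\gamma)p(\theta)$ at time zero and at every breakpoint. Both sides are linear between these times and constant after the last one. ∎

**Corollary 4.6** *Let $q\ge2$. Every network with zero transit times that has at most $q$ sinks, or at most $q$ sources, has a stepwise $1$-flow that is $\frac{q}{2q-1}$-universal.*

Proof: For sinks, take $h=q$ in (1). For sources, reverse all arcs and negate all supplies. Replacing $X$ by its complement in (2) shows that $p$ is unchanged. In a static flow, the total net outflow of the sources equals the total net inflow of the sinks. So a stepwise $1$-flow in the reversed network, reversed again, is a stepwise $1$-flow in the original network that delivers the same amount by every time. ∎

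## 5 Networks on which the guarantee is tight

In this section, I show that neither Theorem 4.5 nor Corollary 4.6 can be improved. Choose an integer $a\ge0$ with $a/q\le\gamma\le(a+1)/q$. On this interval,
$$\rho_q(\gamma)=\frac{a(a+1)+\gamma\,q(q-1)}{(a+q-1)(a+q)},\tag{9}$$
since the right side is linear in $\gamma$ and agrees with (1) at both ends.

Put $K=a+q-1$. Let $M$ be a large integer, and call the amount $\Lambda=M^K$ a *load*. The network is bipartite:

- The sources are $s_0,\dots,s_a$. Source $s_0$ has $q-1$ loads, and every other source has one.
- The sinks are $t_0,\dots,t_{q-1}$. Sink $t_0$ demands $a$ loads, and every other sink demands one. If $a=0$, omit $t_0$.
- For each $(i,j)\ne(0,0)$ there is an arc $(s_i,t_j)$ of capacity $M^{i+j}$.

Total supply and total demand are both $K$ loads.

The case $q=2$, $a=1$ has three arcs and shows the conflict. Early deadlines call for the fast arc $(s_1,t_1)$, while a complete transshipment cannot use this arc at all. A $1$-flow that sends $x$ loads on it achieves at most about the fraction $x$ at an early deadline, and at most $1-x/2$ in the end. Delivering as fast as possible makes $x$ close to $1$. The best compromise is $x=2/3$.

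**Theorem 5.1** *Let $q\ge2$, $\gamma>0$, $\alpha\ge1$, and $\rho>\rho_q(\gamma)$. For large $M$, the network above has at most $q$ sinks and a feasible complete transshipment, but no $\gamma$-flow $f$ satisfies $|f|_{\alpha\theta}\ge\rho\,p(\theta)$ for all positive integers $\theta$. For $\gamma=1$, the network can be chosen with exactly $q$ sources and $q$ sinks.*

Proof: Consider the deadlines $T_y=M^{K-y}$ for $y=1,\dots,K$. By time $T_y$, any arc $(s_i,t_j)$ with $i+j\ge y$ can carry a load. Send one load on each of the following arcs:

- $(s_i,t_0)$ for $y\le i\le a$;
- $(s_0,t_j)$ for $y\le j\le q-1$;
- $(s_i,t_j)$ for all $i,j\ge1$ with $i+j=y$.

This respects all supplies and demands. It sends a load from each $s_i$ with $\max\{1,y-q+1\}\le i\le a$, and it sends $\max\{0,q-y\}$ loads from $s_0$. The total is $K+1-y$ loads. The case $y=1$ is a complete transshipment. Summing over $y$ gives
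$$\sum_{y=1}^Kp(T_y)\ge\frac{K(K+1)}2\,\Lambda.\tag{10}$$

Now take any $\gamma$-flow $f$, and let $F_{ij}$ be the amount it sends on $(s_i,t_j)$ by time $\alpha T_1$. An arc with $i+j<y$ carries at most $\alpha\Lambda/M$ by time $\alpha T_y$. Hence
$$|f|_{\alpha T_y}\le\sum_{i+j\ge y}F_{ij}+\frac{m\alpha\Lambda}M .$$
When these inequalities are summed over $y$, each $F_{ij}$ is counted $i+j$ times. A source $s_i$ with $i\ge1$ sends at most $\Lambda$, and a sink $t_j$ with $j\ge1$ receives at most $\gamma\Lambda$. So
$$\sum_{y=1}^K|f|_{\alpha T_y}\ \le\ \sum_{i,j}(i+j)F_{ij}+\frac{Km\alpha\Lambda}M\ \le\ \left(\frac{a(a+1)}2+\gamma\,\frac{q(q-1)}2+\frac{Km\alpha}M\right)\Lambda .$$
Comparing this with (10) and using (9), some deadline $T_y$ has
$$\frac{|f|_{\alpha T_y}}{p(T_y)}\le\rho_q(\gamma)+\frac{2m\alpha}{(K+1)M}.$$
Neither $m$ nor $K$ depends on $M$, so the right side is less than $\rho$ for large $M$. For $\gamma=1$, choose $a=q-1$. ∎

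Since $\rho_2(\gamma)<1$ for every finite $\gamma$, no fixed combination of larger sinks and extra time extends the single-sink theorem to all networks with two sinks.

## 6 Computing the flow

Let $\gamma$ be rational and part of the input. Given times $\theta_1,\dots,\theta_N$, compute each $p(\theta_\tau)$ by a maximum flow. Then use linear programming to find a staged $\gamma$-flow in the multi-level network with $\mathrm{val}_\tau\ge\rho_q(\gamma)p(\theta_\tau)$ for all $\tau$. Theorem 4.4 and Lemma 3.2 show that one exists. It remains to choose the times and to make the rates integral.

**(a) Few sinks.** For $Q\subseteq S^-$, let $p_Q(\theta)$ be the minimum of $\sigma^+(V\setminus X)+\theta u(X)$ over sets $X$ with $X\cap S^-\subseteq Q$. By (2), $p=\min_Q\{d(Q)+p_Q\}$. If $Q=S^-$, then $p_Q=0$. Otherwise, merge the sinks outside $Q$ and divide all capacities by $\theta$. This gives a parametric cut problem in which only the arcs leaving the super-source vary, and they are increasing linear functions of $1/\theta$.

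For such problems, Gallo, Grigoriadis, and Tarjan [7] show that the minimum cuts can be chosen nested, and they find all breakpoints in polynomial time. Different linear pieces of $p_Q$ have different intercepts, so their cuts contain different sets of sources. Thus $p_Q$ has at most $|S^+|+1$ pieces. It follows that $p$ is the minimum of at most $2^q(|S^+|+1)$ computable linear functions, and all of its breakpoints can be used as times.

**(b) Many sinks.** For $\theta\le1/(mU)$, the set $X=S^+$ has value at most $1$ in (2), while any set with a nonzero intercept has value at least $1$. So $p$ is linear on $[0,1/(mU)]$. For $\theta\ge\Sigma$, any set with $u(X)>0$ has value at least $\Sigma$, which is the value of the empty set. So $p$ is constant from time $\Sigma$ on.

Take $\theta_\tau=(1+\varepsilon)^{\tau-1}/(mU)$, stopping once $\theta_\tau\ge\Sigma$. The resulting flow meets the full guarantee before $\theta_1$ and after $\theta_N$. For $\theta_\tau\le\theta\le\theta_{\tau+1}$ with $\tau\ge1$, concavity gives $p(\theta)\le(1+\varepsilon)p(\theta_\tau)$, so at most a factor $1+\varepsilon$ is lost.

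**(c) Integral rates.** By total unimodularity, the static flows form an integral polytope. Write the static flow of each interval as a convex combination of at most $m+1$ integral ones, which can be done in polynomial time. Divide the interval in the same proportions, and run these flows in order of decreasing delivery rate. The amounts sent by the end of the interval are unchanged, and within the interval the delivered amount is at least what it was before. Each $x_v$ is monotone, so the supply and demand bounds still hold.

**Theorem 6.1** *For zero transit times and at most $q$ sinks, $q\ge2$, a $\rho_q(\gamma)$-universal $\gamma$-flow can be found in time polynomial in the input size and $2^q$. A $\rho_q(\gamma)/(1+\varepsilon)$-universal $\gamma$-flow can be found in time polynomial in the input size and $1/\varepsilon$. Both can be taken to be stepwise continuous-time flows with integral rates.*

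## 7 Nonzero transit times

Theorem 4.4 assumes nothing about the part of the staged network that precedes the delivery arcs. It therefore also applies to discrete-time dynamic flows, defined as fractional flows in the time-expanded network for steps $1,\dots,N$. Transit times may be arbitrary nonnegative integers, capacities may change from step to step, and any set of holdover arcs may be allowed.

Attach the sources through master nodes as in Section 3. Give the copy of each sink at step $\theta$ a delivery arc of stage $\theta$, and count flow as delivered when it uses this arc. Any other uncapacitated arc may be given capacity $\Sigma$, since cycles can be removed from a flow. Then $P_\theta$ is the largest amount that can be delivered by step $\theta$ within the original demands. The networks of Section 5 belong to this model, and their deadlines are integers. Theorems 4.4 and 5.1 thus give the following.

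**Theorem 7.1** *Let $q\ge2$ and $\gamma>0$. In discrete time, with at most $q$ sinks, arbitrary integer transit times, and any finite horizon $N$, there is a fractional $\gamma$-flow that delivers at least $\rho_q(\gamma)P_\theta$ by every step $\theta\le N$. No larger constant holds for all such instances. In particular, the exact guarantee without overflow is $q/(2q-1)$.*

The bound in terms of the number of sources and the integrality in Theorem 6.1 are not claimed in this setting.
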